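\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,mathtools,tikz-cd}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\Dir}{\mathsf{Dir}}
\newcommand{\K}{\mathcal K}
\newcommand{\D}{\mathcal D}
\newcommand{\cY}{\mathcal Y}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}

\title[Validity Characterizes the Imprecise Dirichlet Process]{Distribution-Free Validity Characterizes the Imprecise Dirichlet Process of Strength Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Conformal prediction is valid under every exchangeable law and at every sample size. We ask whether Bayesian updating of a set of priors can have the same property, and how imprecise that set must be. Take any prediction region that has coverage $1-\alpha$ when the sampling law is known, and include each candidate outcome with its upper posterior probability of belonging to the region. We call the posteriors valid if coverage is always retained. We show that the imprecise Dirichlet process is valid if and only if its strength is at least two. Our main result is a converse that assumes nothing about the form of the priors. Every valid family of posterior sets that is closed under Bayes' rule has predictive imprecision at least $2/(n+2)$ at every even sample size $n$. If its imprecision is $(2+o(1))/n$, then at every data set its closed convex hull contains the Dirichlet posteriors with base measures $2\delta_y$. Below strength two, every such family undercovers even for i.i.d.\ data, by a fixed amount when the outcome space is infinite. Finally, the valid Bayesian procedures that use one posterior per candidate are Mondrian Dirichlet processes.
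\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

Conformal Prediction (CP) produces regions that contain the next observation with probability at least $1-\alpha$, assuming only exchangeability \cite{vgs}. Its relation to Bayesian prediction is usually studied by using a posterior predictive density as the non-conformity score \cite{burnaev,fong,hoff}. Validity then comes from ranking the scores, and Bayes' rule contributes efficiency.

Caprio \cite{caprio} organizes the Bayesian, conformal and imprecise probabilistic routes to a prediction region into one diagram. He proves that it commutes asymptotically, under leave-one-out stability, Glivenko--Cantelli and boundary regularity assumptions. He also shows that the conformal upper probability can equal a certain upper posterior predictive only in degenerate cases. Two of the directions he leaves open are to replace the prior by a set of priors (a \emph{credal prior}), and to describe randomized conformal procedures in a Kleisli category.

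We pursue these directions in order to answer the question behind the diagram: can the posterior itself be distribution-free valid at every sample size, and if so, which credal priors achieve this with the least imprecision?

The answer is a classical model. After $n$ observations, $k$ of which fall in an event, Walley's imprecise Dirichlet model \cite{walley96} gives that event the lower and upper probabilities
\begin{equation}\label{eq:walley}
\frac{k}{n+s}\qquad\text{and}\qquad\frac{k+s}{n+s}.
\end{equation}
Its nonparametric version is the Imprecise Dirichlet Process (IDP) \cite{benavoli}. The strength $s$ is a free parameter. The customary values $1$ and $2$ are supported by comparisons with standard Bayesian and frequentist answers in particular problems \cite{walley96,bernard}. We derive both the Dirichlet form and the value $s=2$ from validity, Bayes' rule and minimal imprecision.

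\textbf{Contributions.} Validity is defined in Section \ref{sec:background}. It requires that every region that would be correct for a known sampling law remain correct when that law is replaced by its posterior.

\begin{itemize}
\item \emph{Exact unification.} The IDP of strength two is valid, by a square that commutes exactly in the Kleisli category of the Giry monad (Theorem \ref{thm:dir}). For $s<2$ we compute the limiting worst-case coverage. At $s=1$ and nominal level $95\%$, it is about $70\%$.

\item \emph{A universal property.} No valid Bayesian system is more precise than this IDP at any even sample size. A system that matches it merely to first order must contain, up to closed convex hull, the Dirichlet posteriors with base measures $2\delta_y$ at every data set. A system that matches it for all $n$ obeys \eqref{eq:walley} with $s=2$ (Theorem \ref{thm:main}). This is our main result.

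\item \emph{Impossibility below two.} Every Bayesian system of strength less than two undercovers for some i.i.d.\ law. On an infinite outcome space the deficit does not vanish as $n\to\infty$ (Theorem \ref{thm:iid}).

\item \emph{Classification.} If one posterior is used for each candidate outcome, then validity and Bayes' rule force a Dirichlet process on each cell of a Mondrian taxonomy (Theorem \ref{thm:mondrian}).
\end{itemize}

Several earlier results are close to ours. Cella and Martin \cite{cella} observe that a single Dirichlet process prior does not give valid predictions, and Datta et al.\ \cite{datta} separate rank-calibrated updating from conditioning under a single prior. Dirichlet weights appear in the Bayesian reading of split CP by Snell and Griffiths \cite{snell}, and in Gibson's use \cite{gibson} of the Bayesian bootstrap \cite{rubin}. Once the right weights have been identified, the coverage statement in Theorem \ref{thm:dir}(a) is an instance of conditioning on partial information in the sense of Barber and Tibshirani \cite{barber}. The substance of this paper lies in the converses.

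Dirichlet priors have long been characterized by the form of their predictions \cite{diaconis,zabell,lo}, and de Cooman, Miranda and Quaeghebeur \cite{decooman} ask how far \eqref{eq:walley} is singled out by insensitivity to the choice of categories. We assume neither a form for the predictions nor any invariance. We know of no earlier characterization by frequentist validity, and of no earlier lower bound of this kind over all credal priors.

Section \ref{sec:background} fixes the definitions. Sections \ref{sec:dir}--\ref{sec:mondrian} treat the four contributions in order, and Section \ref{sec:concl} lists what remains open.

\section{Background}\label{sec:background}

Throughout, $\alpha\in(0,1)$ is fixed, $Y$ is a Polish space with at least two points, and $\Delta_Y$ is the space of Borel probability measures on $Y$ with the weak topology. Covariates can be included in $Y$. For a measure $\rho$ and a function $g$ we write $\rho(g)=\int g\,\mathrm d\rho$. If $g\ge0$ and $\rho(g)>0$, then $[g\rho]$ is the probability measure with density $g/\rho(g)$ with respect to $\rho$.

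\subsection{Bags and Dirichlet Processes}
A sample $y_1,\dots,y_n$, $n\ge1$, is recorded as the \emph{bag} $A=\sum_i\delta_{y_i}$. We write $|A|=n$, $A_u=A(\{u\})$, and $A\pm u$ for $A\pm\delta_u$. For $P\in\Delta_Y$ we put $x_u=x_u(P)=P(\{u\})$.

Let $\Dir(G)$ be the Dirichlet process with finite nonzero base measure $G$ \cite{ferguson}. We use two standard facts. The first is conjugacy at an atom, which can be checked on finite partitions having $\{u\}$ as a cell:
\begin{equation}\label{eq:conj}
x_u\,\Dir(G)=\frac{G(\{u\})}{G(Y)}\,\Dir(G+\delta_u).
\end{equation}
The second is that $\Dir(A+G)$ is the law of
\begin{equation}\label{eq:gamma}
\frac{\sum_iE_i\delta_{y_i}+\gamma P_G}{\sum_iE_i+\gamma},
\end{equation}
where the $E_i$ are standard exponential, $\gamma$ is Gamma with shape $G(Y)$, $P_G\sim\Dir(G)$, and all are independent.

\subsection{Posterior Systems}
A probability measure $\Pi$ on $\Delta_Y$ expresses a belief about the sampling law. Its predictive distribution is the barycenter $\bar\Pi=\int P\,\Pi(\mathrm dP)$.

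\begin{definition}[Bayesian System]\label{def:system}
A \emph{posterior system} $\K$ assigns to each bag $A$ a nonempty set $\K(A)$ of probability measures on $\Delta_Y$. It is \emph{Bayesian} if
\[
\Pi\in\K(A),\quad\Pi(x_u)>0\qquad\Longrightarrow\qquad[x_u\Pi]\in\K(A+u).
\]
Its \emph{imprecision} at size $n$ and its \emph{strength} are
\[
\iota_n=\sup_{|A|=n}\ \sup_{\Pi,\Pi'\in\K(A)}\ \sup_{S\text{ Borel}}|\bar\Pi(S)-\bar\Pi'(S)|,
\qquad s(\K)=\limsup_{n\to\infty}n\,\iota_n .
\]
\end{definition}

Bayes' rule is imposed only at observations of positive predictive probability. Updating every member of a credal prior \cite{walley91} therefore gives a Bayesian system, whatever convention is used at observations of probability zero. By \eqref{eq:conj}, the systems
\[
\D_s(A)=\{\Dir(A+G):G(Y)\le s\},\qquad \D^\circ(A)=\{\Dir(A+2\delta_y):y\in Y\}
\]
are Bayesian. The first is the IDP. It has predictive bounds \eqref{eq:walley}, imprecision $s/(n+s)$ and strength $s$. The second is contained in $\D_2$ and has the same predictive bounds.

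\subsection{Oracle Rules and Full Conformal Prediction}
An \emph{oracle rule} is a Borel map $r:\Delta_Y\times Y\to[0,1]$ such that $\int r(P,y)P(\mathrm dy)\ge1-\alpha$ for every $P$. The number $r(P,y)$ is the probability with which a statistician who knew $P$ would include $y$ in her region. A statistician who has only the data includes $y$ with the upper posterior probability
\[
\overline r(A,y)=\sup_{\Pi\in\K(A)}\Pi\bigl(r(\cdot,y)\bigr).
\]

\begin{definition}[Validity]\label{def:valid}
A system $\K$ is \emph{valid} if $\E\,\overline r(A,\cY_{n+1})\ge1-\alpha$ for every oracle rule, every $n\ge1$ and every finitely supported exchangeable law of $(\cY_1,\dots,\cY_{n+1})$. Here $A$ is the bag of the first $n$ observations.
\end{definition}

Finite support avoids measurability conditions on $\K$ and makes our lower bounds stronger. Our positive results hold for all exchangeable laws. Given the bag $B$ of all $N=n+1$ observations, the last one equals $u$ with probability $B_u/N$. Validity thus means that
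\begin{equation}\label{eq:bag}
\sum_u\frac{B_u}{N}\,\overline r(B-u,u)\ge1-\alpha\qquad\text{for all $r$ and all $B$ with }N=|B|\ge2 .
\end{equation}

Call a bounded Borel function $F$ on $\Delta_Y\times Y$ \emph{centered} if $\int F(P,y)P(\mathrm dy)=0$ for all $P$, and put $\underline F(A,y)=\inf_{\Pi\in\K(A)}\Pi(F(\cdot,y))$. If $|F|\le\min(\alpha,1-\alpha)$, then $r=1-\alpha-F$ is an oracle rule and $\overline r=1-\alpha-\underline F$. By scaling, validity implies
\begin{equation}\label{eq:centered}
\E\,\underline F(A,\cY_{n+1})\le0\qquad\text{for every centered }F .
\end{equation}

\begin{example}[Full CP]\label{ex:cp}
Let $\psi:\Delta_Y\times Y\to\mathbb R$ be a Borel score, such as the residual of a model trained on $P$, and let
\[
\pi_P(y)=P\{z:\psi(P,z)\ge\psi(P,y)\}.
\]
Then $r(P,y)=\one\{\pi_P(y)>\alpha\}$ is an oracle rule. Evaluating $\pi_P(y)$ at $P=(A+y)/(n+1)$ gives the conformal transducer. Accordingly, let $\mathcal E(A)$ consist of the point masses at the laws $(A+y)/(n+1)$, $y\in Y$. This system is valid by \eqref{eq:bag}, and its imprecision is $1/(n+1)$. It is not Bayesian, because conditioning never moves a point mass. \hfill$\diamond$
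\end{example}

\section{The Dirichlet Posterior as a Conformal Predictor}\label{sec:dir}

\subsection{Setup}
Let $\mathbf{Stoch}$ be the Kleisli category of the Giry monad \cite{giry}, whose morphisms are Markov kernels, and let $\mathscr B_n$ be the space of bags of size $n$. Besides $\Dir$, we consider the kernels
\[
\mathsf{del}(B)=\sum_u\frac{B_u}{|B|}\,\delta_{(B-u,\,u)},\qquad
\mathsf{post}(A,y)=\Dir(A+2\delta_y)\otimes\delta_y,\qquad
\mathsf{draw}(P)=\delta_P\otimes P .
\]
Write $\Gamma_s$ for the distribution function of the Gamma law with shape $s$ and unit scale.

\subsection{Main Result}

\begin{theorem}[Exact Validity at Strength Two]\label{thm:dir}
\leavevmode
\begin{enumerate}
\item[(a)] For every $n\ge1$, the square
\[
\begin{tikzcd}[column sep=4em]
\mathscr B_{n+1}\ar[r,"\mathsf{del}"]\ar[d,"\Dir"']&\mathscr B_n\times Y\ar[d,"\mathsf{post}"]\\
\Delta_Y\ar[r,"\mathsf{draw}"']&\Delta_Y\times Y
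\end{tikzcd}
\]
commutes in $\mathbf{Stoch}$. Consequently, if the observations are exchangeable and $P$ is drawn from $\Dir(A+2\delta_{\cY_{n+1}})$, then the conditional law of $\cY_{n+1}$ given $P$ is $P$. The systems $\D^\circ$ and $\D_s$, $s\ge2$, are valid under all exchangeable laws.\footnote{For these systems $\overline r$ is a supremum of a Borel function over a standard Borel parameter, so it is universally measurable.}
\item[(b)] Let $0<s<2$, let $\K=\D_s$, and let the observations be i.i.d.\ from an atomless law. Then
\[
\lim_{n\to\infty}\ \inf_r\ \E\,\overline r(A,\cY_{n+1})=1-\Gamma_s\bigl(\Gamma_2^{-1}(\alpha)\bigr)<1-\alpha .
\]
The limit is the same if the infimum is restricted to $\{0,1\}$-valued oracle rules.
\end{enumerate}
\end{theorem}

The proof uses one ancillary lemma. A \emph{dilation} of a bag $B$ is a probability measure $\nu$ on $\Delta_Y$ with barycenter $B/|B|$.

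\begin{lemma}[Size-Biased Dilations]\label{lem:suff}
If $\nu$ is a dilation of $B$ and $F$ is bounded and Borel, then
\[
\sum_{u:B_u>0}\frac{B_u}{|B|}\,[x_u\nu]\bigl(F(\cdot,u)\bigr)=\iint F(P,y)\,P(\mathrm dy)\,\nu(\mathrm dP).
\]
\end{lemma}

\begin{proof}
Since $\nu(x_u)=B_u/|B|$, the left side is $\nu(\sum_ux_uF(\cdot,u))$. Moreover, $\nu$-almost every $P$ is carried by the support of $B$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dir}]
(a) The measure $\nu=\Dir(B)$ is a dilation of $B$. By \eqref{eq:conj},
\[
[x_u\nu]=\Dir(B+u)=\Dir\bigl((B-u)+2\delta_u\bigr).
\]
Lemma \ref{lem:suff} now says that the square commutes. Averaging over the random bag $B$ gives the statement on the conditional law, and hence $\E\,r(P,\cY_{n+1})\ge1-\alpha$. Taking a supremum over further posteriors can only increase this coverage.

(b) \emph{Upper bound on noncoverage.} Draw $P_0\sim\Dir(A)$ and put
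\[
\varphi(w)=1-\E\,r\bigl((1-w)P_0+w\delta_{\cY_{n+1}},\,\cY_{n+1}\bigr)\in[0,1].
\]
By \eqref{eq:gamma} and part (a), $\varphi$ has mean at most $\alpha$ under $\mathrm{Beta}(2,n)$, while the noncoverage of $\D_s$ is at most its mean under $\mathrm{Beta}(s,n)$. The likelihood ratio of the second law to the first is proportional to $w^{s-2}$, which is decreasing. By the Neyman--Pearson lemma, the noncoverage is at most $\mathrm{Beta}(s,n)([0,t_n])$, where $t_n$ is the $\alpha$-quantile of $\mathrm{Beta}(2,n)$. This tends to $\Gamma_s(\Gamma_2^{-1}(\alpha))$.

\emph{Lower bound on noncoverage.} Fix $0<\tau<\Gamma_2^{-1}(\alpha)$. Use the highest probability region $\{y:x_y>\tau/n\}$ when its $P$-probability is at least $1-\alpha$, and use $Y$ otherwise. The observations are almost surely distinct. In \eqref{eq:gamma}, couple $\gamma\le\gamma_s$ with $\gamma_s\sim\Gamma_s$, and let $W=\sum_iE_i$. Whatever $G$ is,
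\[
x_{\cY_{n+1}}\le\frac{\gamma_s}{W},\qquad
P\{y:x_y\le\tau/n\}\le\frac{\gamma_s+\sum_iE_i\one\{E_i\le\tau(W+\gamma_s)/n\}}{W}.
\]
By the law of large numbers, the last expression tends in probability to $\int_0^\tau te^{-t}\mathrm dt=\Gamma_2(\tau)<\alpha$. So every member of $\D_s(A)$ excludes $\cY_{n+1}$ with probability at least $\Gamma_s(\tau)-o(1)$, uniformly in $G$. Finally, let $\tau\uparrow\Gamma_2^{-1}(\alpha)$.
\end{proof}

\subsection{Implications}
Theorem \ref{thm:dir} needs no stability of the rule, and one credal prior serves all rules, levels and sample sizes. It also gives non-randomized regions. Upper hemicontinuity, the stability notion of \cite{caprio}, ensures that these are asymptotically no larger than the oracle region.

\begin{corollary}[Valid and Efficient Regions]\label{cor:regions}
Let $R_\beta(P)\subseteq Y$ have Borel graph and satisfy $P(R_\beta(P))\ge1-\beta$ for all $\beta$ and $P$. Put $\epsilon_n=(n+1)^{-1/2}$ and
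\[
C_n=\Bigl\{y:\sup_{\Pi\in\D_2(A)}\Pi\{P:y\in R_{\alpha(1-\epsilon_n)}(P)\}>\epsilon_n\Bigr\}.
\]
Then $\mathbb P(\cY_{n+1}\in C_n)\ge1-\alpha$ under every exchangeable law. Suppose also that the data are i.i.d.\ from $Q$, and that $(\beta,P)\mapsto R_\beta(P)$ is upper hemicontinuous at $(\alpha,Q)$. Then for every open $V\supseteq R_\alpha(Q)$, almost surely $C_n\subseteq V$ for all large $n$.
\end{corollary}

\begin{proof}
By Theorem \ref{thm:dir}(a), one minus the supremum has mean at most $\alpha(1-\epsilon_n)$ at $y=\cY_{n+1}$. Markov's inequality gives the coverage.

For the second claim, choose a basic weak neighborhood $O$ of $Q$ such that $R_\beta(P)\subseteq V$ whenever $P\in O$ and $\beta$ is near $\alpha$. For bounded $g$ and any $\Pi\in\D_2(A)$, the variable $P(g)$ has variance $O(1/n)$ and mean within $O(1/n)$ of the sample mean of $g$. The strong law and Chebyshev's inequality give $\sup_\Pi\Pi(O^c)=O(1/n)<\epsilon_n$ eventually. Then no point outside $V$ belongs to $C_n$.
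\end{proof}

\begin{remark}[Conformal p-values and e-values as posterior means]
Suppose that $y_1,\dots,y_n,y$ are distinct. A draw $P$ from $\Dir(A+2\delta_y)$ has exactly these points as its support $V$. Any non-conformity measure therefore defines a score $\psi(P,z)$ that depends only on $(V\setminus\{z\},z)$. If the conformal transducer at $y$ equals $k/(n+1)$, then $\pi_P(y)$ has posterior mean $(k+1)/(n+2)$. So, on distinct points, every full conformal region is a level set of a posterior mean.

Similarly, if $e\ge0$ and $\int e(P,y)P(\mathrm dy)\le1$ for all $P$, then the posterior mean of $e(\cdot,y)$ is a conformal e-predictor in the sense of \cite{vovke}. On distinct points every conformal e-predictor $e_0$ arises in this way: take $e(P,y)=e_0(V\setminus\{y\},y)/((n+1)x_y)$, and note that $1/x_y$ has posterior mean $n+1$.
\end{remark}

\section{A Universal Property}\label{sec:main}

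\subsection{Setup}
Lemma \ref{lem:suff} produces many valid systems, since any choice of dilations will do. For example, any exchangeably weighted bootstrap is a dilation. Each such system can be made Bayesian by adding all the updates of its members. We now show that only the Dirichlet choice keeps the imprecision minimal after this enlargement. We write $\overline{\mathrm{co}}$ for the weakly closed convex hull.

\subsection{Main Result}

\begin{theorem}[Optimality and Rigidity]\label{thm:main}
Let $\K$ be a valid Bayesian system.
\begin{enumerate}
\item[(a)] We have $\iota_n\ge2/(n+2)$ for even $n$, and $\iota_n\ge2n/(n+1)^2$ for odd $n$. In particular, $s(\K)\ge2$.
\item[(b)] If $s(\K)=2$, then $\Dir(A+2\delta_y)\in\overline{\mathrm{co}}\,\K(A)$ for every bag $A$ and every $y\in Y$.
\item[(c)] If $\iota_n\le2/(n+2)$ for all $n$, then for every bag $A$ and every Borel set $S\ne\emptyset,Y$,
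\[
\inf_{\Pi\in\K(A)}\bar\Pi(S)=\frac{A(S)}{|A|+2},\qquad
\sup_{\Pi\in\K(A)}\bar\Pi(S)=\frac{A(S)+2}{|A|+2}.
\]
\end{enumerate}
\end{theorem}

We first prove a converse of Lemma \ref{lem:suff}. Fix a finite set $U\subseteq Y$ and consider only bags supported in $U$. The vector $x=(x_u)_{u\in U}$ ranges over the compact set $\{x\ge0,\ \sum_ux_u\le1\}$. Let $K(A)$ be the closed convex hull of the laws of $x$ under the members of $\K(A)$. The means of $x_u$ under two members of $K(A)$ differ by at most $\iota_{|A|}$. Furthermore,
\begin{equation}\label{eq:update}
\rho\in K(A),\quad\rho(x_u)>0\qquad\Longrightarrow\qquad[x_u\rho]\in K(A+u).
\end{equation}
Indeed, the update of a mixture is a mixture of updates, and updating is weakly continuous where $\rho(x_u)>0$. We write $\Delta_U=\{x:\sum_ux_u=1\}$.

\begin{lemma}[Valid Systems Contain Size-Biased Dilations]\label{lem:dual}
Let $\K$ be valid. For every bag $B$ supported in $U$ with $N=|B|\ge2$, there is a probability measure $\nu_B$ on $\Delta_U$ with mean $B/N$ such that $[x_u\nu_B]\in K(B-u)$ whenever $B_u>0$.
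\end{lemma}

\begin{proof}
Put $b=B/N$. Given continuous functions $g_u(x)$, $u\in U$, set $g_y=0$ for $y\notin U$ and
\begin{equation}\label{eq:test}
F(P,y)=g_y-\sum_{u\in U}x_ug_u .
\end{equation}
This function is centered. For a selection $\rho_u\in K(B-u)$, defined when $b_u>0$, let $\nu=\sum_ub_u\rho_u$. Then
\[
\sum_ub_u\,\rho_u\bigl(F(\cdot,u)\bigr)=\sum_{u\in U}(b_u\rho_u-x_u\nu)(g_u).
\]
As the selection varies, the vectors of signed measures $(b_u\rho_u-x_u\nu)_{u\in U}$ form a convex weak$^\star$-compact set. Apply \eqref{eq:centered} to a uniformly random ordering of $B$. It shows that the last display has minimum at most zero over this set, for every $g$. By the Hahn--Banach theorem, the set contains zero.

Thus $b_u\rho_u=x_u\nu$ for all $u$, for some selection. Taking total masses gives $\nu(x_u)=b_u$. Summing over $u$ shows that $\nu$ is carried by $\Delta_U$.
\end{proof}

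Since $[x_u\nu](x_u)=\nu(x_u^2)/\nu(x_u)\ge\nu(x_u)$, the lemma applied to $B=A+u$ gives
\begin{equation}\label{eq:upper}
\max_{\rho\in K(A)}\rho(x_u)\ge\frac{A_u+1}{n+1},\qquad n=|A| .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Take $U=\{u,v\}$ and $A^j=j\delta_u+(n-j)\delta_v$. The set $I_j=\{\rho(x_u):\rho\in K(A^j)\}$ is an interval of length at most $\iota_n$. Lemma \ref{lem:dual} with $B=(n+1)\delta_v$ shows that $0\in I_0$.

Let $\nu=\nu_{u+v}$, so that $[x_u\nu]\in K(\delta_v)$ and $[x_v\nu]\in K(\delta_u)$. Suppose first that $\nu(x_ux_v)=0$. Then $[x_v\nu]$ is the point mass at $x_v=1$. Updating it $n-1$ times by $v$ shows that $0\in I_1$. By \eqref{eq:upper} we get $\iota_n\ge2/(n+1)$, which is more than is claimed.

Now suppose that $\nu(x_ux_v)>0$, and let $1\le j\le n-1$. The measure $[x_u^jx_v^{n-j}\nu]$ can be reached by updating $[x_u\nu]$, which places it in $K(A^{j-1})$. It can also be reached by updating $[x_v\nu]$, which places it in $K(A^{j+1})$. Hence $I_{j-1}$ and $I_{j+1}$ intersect.

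For even $j\le n$, the union $I_0\cup I_2\cup\dots\cup I_j$ is therefore an interval. It contains $0$, and by \eqref{eq:upper} it reaches $(j+1)/(n+1)$. So
\[
\Bigl(\frac j2+1\Bigr)\iota_n\ge\frac{j+1}{n+1}.
\]
Take $j=n$ if $n$ is even, and $j=n-1$ if $n$ is odd.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b) and (c)]
Assume $\iota_n\le(2+o(1))/n$. We shall prove that $\nu_B=\Dir(B)$ for every bag $B$ with $|B|\ge2$ whose support is exactly $U$. This is trivial when $|U|=1$, so let $|U|\ge2$. Constants below may depend on $U$ and $\K$, but not on the bag.

\textbf{Step 1. Predictions are close to frequencies.}
By \eqref{eq:upper}, every $\rho\in K(A)$ has $\rho(x_u)\ge A_u/n-\iota_n$ for all $u\in U$. As these means sum to at most one, there is a constant $C$ with
\begin{equation}\label{eq:close}
|\rho(x_u)-A_u/n|\le C/n\qquad\text{for all $A$, all }\rho\in K(A)\text{ and all }u\in U .
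\end{equation}

\textbf{Step 2. Bayes' rule determines the posterior variance.}
Let $\rho\in K(A)$ be carried by $\Delta_U$. Following Doob \cite{doob}, we simulate the future: draw $x\sim\rho$, and then $Z_1,Z_2,\dots$ i.i.d.\ from $x$. Let $q_k$ be the frequency of $u$ in $A+Z_1+\dots+Z_k$, and let $p_k=\E[x_u\mid Z_1,\dots,Z_k]$. By \eqref{eq:update} and \eqref{eq:close}, $|p_k-q_k|\le C/(n+k)$. Since $q_k\to x_u$ almost surely,
\[
x_u-q_0=\sum_{k\ge0}\frac{\one\{Z_{k+1}=u\}-p_k}{n+k+1}+\sum_{k\ge0}\frac{p_k-q_k}{n+k+1}.
\]
The second sum is at most $C/n$ in absolute value. The first has orthogonal terms and variance $\sum_k\E[p_k(1-p_k)]/(n+k+1)^2\le1/n$. It follows that $\Var p_k\le\Var_\rho x_u=O(1/n)$, and so $\E[p_k(1-p_k)]=q_0(1-q_0)+O(1/n)$ uniformly in $k$. Therefore
\[
\Var_\rho x_u=q_0(1-q_0)/n+O(n^{-3/2}).
\]

Now let $\nu=\nu_{A+u}$ and $b=(A_u+1)/(n+1)$. The measure $\nu$ is a mixture of the measures $[x_w\nu]\in K(A+u-w)$, each of which has $q_0=b+O(1/n)$. Hence $\Var_\nu x_u\ge b(1-b)/n-O(n^{-3/2})$. Fix $\eta>0$. Uniformly over bags with $A_u\ge\eta n$,
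\[
[x_u\nu](x_u)=b+\frac{\Var_\nu x_u}{b}\ge\frac{A_u+2}{n+2}-o(1/n).
\]
Subtracting $\iota_n$, we obtain, with the same uniformity,
\begin{equation}\label{eq:lower}
\rho(x_u)\ge\frac{A_u}{n+2}-o(1/n)\qquad\text{for every }\rho\in K(A).
\end{equation}

\textbf{Step 3. No mass lies on the boundary.}
Fix $v\in U$. We claim that for some $c>0$ and all large $n$,
\begin{equation}\label{eq:strict}
A_v\ge1\qquad\Longrightarrow\qquad\max_{\rho\in K(A)}\rho(x_v)\ge\frac{2+2c}{n+1}.
\end{equation}
Otherwise there are bags with $A_v\ge1$ and $N=n+1\to\infty$ along which the maximum is at most $(2+o(1))/N$. By \eqref{eq:upper}, eventually $A_v=1$. Under $\nu=\nu_{A+v}$, the variable $\xi=Nx_v$ has mean $2$ and second moment at most $4+o(1)$. So $\xi\to2$ in probability.

Each $\rho=[x_w\nu]$ belongs to $K(A+v-w)$, and that bag has at most two copies of $v$. For $z_1,\dots,z_k\in U\setminus\{v\}$, \eqref{eq:update} and \eqref{eq:close} give
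\[
\rho(x_vx_{z_1}\cdots x_{z_k})\le\frac{2+C}{k}\,\rho(x_{z_1}\cdots x_{z_k}).
\]
Sum over the $z_j$, average over $w$, and take $k=tN$ for a fixed integer $t\ge2+C$. The result is
\[
\nu\bigl((\xi-1)(1-\xi/N)^{tN}\bigr)\le0 .
\]
The integrand is bounded and converges in probability to $e^{-2t}>0$. This contradiction proves \eqref{eq:strict}.

Consequently $\rho(x_v)\ge c/n$ whenever $\rho\in K(A)$, $A_v\ge1$ and $n$ is large. Now let $A$ be a bag of any size with $A_v\ge1$, and let $\rho\in K(A)$ be carried by $\Delta_U$. Summing over future samples as above gives
\[
\rho\bigl((1-x_v)^{k+1}\bigr)\le\Bigl(1-\frac{c}{n+k}\Bigr)\rho\bigl((1-x_v)^k\bigr)\qquad\text{for all large }k .
\]
Hence $\rho\{x_v=0\}=0$. If $B$ has support $U$, this applies to $[x_w\nu_B]$ for every $w\ne v$, and the conclusion is trivial for $w=v$. So $\nu_B$ is carried by the open simplex.

\textbf{Step 4. Identification of $\nu_B$.}
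Fix $B$ with support $U$ and size $N$. For a count vector $D$, put $x^D=\prod_ux_u^{D_u}$ and
\[
\mu(D)=\nu_B(x^D),\qquad\mu_0(D)=\Dir(B)(x^D),\qquad h(D)=\mu(D)/\mu_0(D).
\]
These numbers are positive by Step 3. Consider vectors of total $k\to\infty$ whose entries are all at least $\eta k$.

Given $u$, choose $w\ne u$. The measure $[x^D\nu_B]$ is an update of $[x_w\nu_B]$, so it lies in $K(B+D-2\delta_w)$. By \eqref{eq:lower},
\[
\frac{\mu(D+u)}{\mu(D)}\ge\frac{B_u+D_u}{N+k}-o(1/k)=\frac{\mu_0(D+u)}{\mu_0(D)}-o(1/k).
\]
Both families of ratios sum to one over $u$, so they differ by $o(1/k)$. They are also bounded away from zero. Hence $\log h(D+u)-\log h(D)=o(1/k)$ uniformly, for each fixed $\eta$.

Two such vectors $D,D'$ of total $k$ can each be joined to their coordinatewise maximum in at most $k$ unit steps. Along the way every entry is at least $\eta/2$ times the total. Thus $h(D)/h(D')\to1$ uniformly.

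For continuous $\varphi$, Bernstein's approximation theorem gives
\[
\sum_{|D|=k}\binom kD\mu(D)\varphi(D/k)\longrightarrow\nu_B(\varphi),
\]
and likewise for $\mu_0$ and $\Dir(B)$. It follows that $\nu_B(\varphi)\Dir(B)(\varphi')=\nu_B(\varphi')\Dir(B)(\varphi)$ for all nonnegative continuous $\varphi,\varphi'$ with compact support in the open simplex. The two measures are therefore proportional there. Both give the open simplex mass one, so $\nu_B=\Dir(B)$.

\textbf{Step 5. Conclusion.}
Given $A$ and $y$, let $B=A+y$ and let $U$ be its support. Then $\Dir(A+2\delta_y)=[x_y\nu_B]\in K(A)$. So there are convex combinations $\Pi_j$ of members of $\K(A)$ under which the law of $x$ converges to this Dirichlet law.

In particular, $P(U)\to1$ in $\Pi_j$-probability. Moving the mass of $P$ outside $U$ to $y$ changes $P$ by $1-P(U)$ in total variation, and the result is a continuous function of $x$. Hence $\Pi_j\to\Dir(A+2\delta_y)$ weakly, which proves (b).

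For the same reason, $\bar\Pi_j(S)\to(A(S)+2\cdot\one\{y\in S\})/(n+2)$ for every Borel $S$. Choosing $y$ inside and outside $S$ shows that the interval between the two predictive bounds contains $[A(S),A(S)+2]/(n+2)$. Under the hypothesis of (c), it cannot be longer.
\end{proof}

\subsection{Implications}
Regard the valid Bayesian systems of strength two as a category, with an arrow $\K\to\K'$ when $\K(A)\subseteq\overline{\mathrm{co}}\,\K'(A)$ for all $A$. Theorems \ref{thm:dir} and \ref{thm:main} say that $\D^\circ$ is an initial object, and that there are no valid Bayesian systems of smaller strength. The hypothesis of (b) concerns only large samples, but its conclusion holds already for one observation.

The proof also explains the two pseudo-observations. One is the candidate that full CP adds to the bag. Validity alone forces it: \eqref{eq:upper} and $0\in I_0$ give $\iota_n\ge1/(n+1)$, which Example \ref{ex:cp} attains. The other comes from size-biasing. A posterior that is to follow the frequencies of all future samples must have variance about $b(1-b)/n$, and size-biasing turns this variance into a shift worth one observation.

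Lemmas \ref{lem:suff} and \ref{lem:dual} also give a composition rule of the kind sought in \cite{caprio}. Dilations are closed under mixing and under Kleisli composition with barycenter-preserving kernels, and size-biasing any of them yields a valid randomized procedure.

\textbf{Caveat.} Our results concern the posterior distribution of the oracle region. If one instead applies the rule to the predictive distribution, strength one suffices, because the predictive of $\Dir(A+\delta_y)$ is $(A+y)/(n+1)$. That is Example \ref{ex:cp}. It discards the posterior uncertainty about $P$ before the region is formed.

\section{Undercoverage Below Strength Two}\label{sec:iid}

\subsection{Setup}
Theorem \ref{thm:main} uses finitely exchangeable laws and demands exact coverage. One might hope to do better by assuming i.i.d.\ data, or by tolerating a coverage error that tends to zero. The next result rules out the first hope on every space, and both together on infinite spaces.

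\subsection{Main Result}

\begin{theorem}[Impossibility for I.I.D.\ Data]\label{thm:iid}
Let $\K$ be a Bayesian system with $s(\K)<2$. For infinitely many $n$ there are an oracle rule $r$ and a finitely supported $Q$ such that, for i.i.d.\ observations from $Q$,
\[
\E\,\overline r(A,\cY_{n+1})<1-\alpha .
\]
If $Y$ is infinite, the right side can be replaced by $1-\alpha-c$, where $c>0$ depends only on $\alpha$ and $s(\K)$.
\end{theorem}

The proof rests on an ancillary lemma about a single rare outcome. In it, $\lambda$ is the true intensity of the outcome, $k$ is its count, and $\xi$ is its intensity under the posterior.

\begin{lemma}[One Rare Outcome]\label{lem:atom}
For every $0<s<2$ there are $L,H\ge1$ with the following property. Let $J_0,J_1,\dots$ be nonempty sets of compactly supported laws of a variable $\xi\ge0$. Suppose that the means within each $J_k$ differ by at most $s$, and that $[\xi\rho]\in J_{k+1}$ whenever $\rho\in J_k$ has positive mean. Let $\lambda$ be exponential with mean $L$, and given $\lambda$ let $k$ be Poisson with mean $\lambda$. Put
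\[
f_\lambda(\xi)=\bigl(\lambda-\min(\xi,H)\bigr)\one\{\lambda\le H\},\qquad
\Phi=\lambda\inf_{\rho\in J_k}\rho(f_\lambda)+\inf_{\rho\in J_k}\rho(-\xi f_\lambda).
\]
Then $\E\Phi\ge1$.
\end{lemma}

\begin{proof}
\emph{Step 1 (Choice of $L$).}
Let $(m_j)_{j\ge0}$ be any nonnegative sequence with $m_{j+1}\ge m_j-2$ and $\E m_k^2<\infty$. Define
\[
\Phi_0=\lambda(\lambda-m_k-s)+m_k(m_{k+1}-\lambda)-2|m_{k+1}-\lambda| .
\]
We show that $\E\Phi_0\ge(2-s)L-2\sqrt L-C$ for $L\ge4$. Here and in the rest of this step, $C$ denotes absolute constants.

With $\theta=L/(L+1)$, we have $\mathbb P(k=j)=(1-\theta)\theta^j$. Also,
\[
\E[\lambda\mid k]=\theta(k+1),\qquad\E\,g(k+1)=\theta^{-1}\E\bigl[g(k)\one\{k\ge1\}\bigr].
\]
Put $e_j=m_j-j$ and $\sigma^2=\E e_k^2$. Since $\E[(\lambda-k)^2+k]=2L$, expanding gives
\[
\E[\lambda^2-2\lambda m_k+m_km_{k+1}]=2L+\E[c_ke_k]+\E[e_ke_{k+1}],
\]
where $c_j=(1-2\theta)(j+1)+(j-1)_+/\theta$. As $|c_j|\le3(1+j/L)$ and $\E k^2\le3L^2$, we have $\E[c_ke_k]\ge-C\sigma$.

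Let $\phi(t)=t|t|$. For $a\le b$ we have $(b-a)^2\le2(\phi(b)-\phi(a))$, and hence $ab\ge a^2/2-\phi(b)+\phi(a)$. Apply this with $a=e_k$ and $b=e_{k+1}+3$. We have $\phi(b)\le\phi(e_{k+1})+6|e_{k+1}|+9$ and $\E|e_{k+1}|\le2\sigma$. Because $e_0\ge0$,
\[
\E\phi(e_{k+1})\le\theta^{-1}\E\phi(e_k)\le\E\phi(e_k)+\sigma^2/L .
\]
Together these give $\E[e_ke_{k+1}]\ge\sigma^2/4-C\sigma-C$. Finally, $\E|m_{k+1}-\lambda|\le2\sigma+1+\sqrt L$. Minimizing over $\sigma$ proves the bound. Fix $L\ge4$ so large that $\E\Phi_0\ge2$ for all such sequences.

\emph{Step 2 (Choice of $H$).}
Suppose that for every integer $H$ some family $(J^H_j)$ satisfies the hypotheses and has $\E\Phi^H<1$. Let $m_j^H$ be the infimum of the means in $J_j^H$. Size-biasing does not decrease a mean, so $m^H_{j+1}\ge m^H_j-2$. We claim that
\begin{equation}\label{eq:dom}
\Phi^H\ge\tfrac14\min(m_k^H,H)^2\,\one\{\lambda\le H/2\}-4\lambda^2-2\lambda .
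\end{equation}
For $\lambda>H/2$, this follows from $f_\lambda\ge-\lambda$ and $-\xi f_\lambda\ge-\lambda^2/4$.

For $\lambda\le H/2$, let $\rho\in J_k^H$ have mean $p$, and put $q=\min(p,H)$. The function $H\xi^2/(\xi+H)$ is convex and lies below $\xi\min(\xi,H)$. By Jensen's inequality,
\[
\rho(-\xi f_\lambda)\ge p(q/2-\lambda)\ge q(q/2-\lambda).
\]
Every $\rho'\in J_k^H$ has $\rho'(f_\lambda)\ge-(q+2)$. Since $q^2/2-2\lambda q\ge q^2/4-4\lambda^2$, we obtain \eqref{eq:dom}.

By \eqref{eq:dom} and $\E\Phi^H<1$, each $m_j^H$ stays bounded as $H\to\infty$. Pass to a subsequence along which $m_j^H\to m_j$ for all $j$. Fatou's lemma gives $\E m_k^2<\infty$, so Step 1 applies to $(m_j)$.

Fix $\lambda$ and $k$, let $H\ge\lambda$, and let $\rho\in J_k^H$ have mean $p$. Repeated size-biasing gives $\rho(\xi^2)\ge p\,m^H_{k+1}$ and $\rho(\xi^3)\le\prod_{i=0}^2(m^H_{k+i}+2)$. Therefore
\[
\rho(f_\lambda)\ge\lambda-m_k^H-s,\qquad
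\rho(-\xi f_\lambda)\ge p\,(m_{k+1}^H-\lambda)-\rho(\xi^3)/H .
\]
As $|p-m_k^H|\le2$, we get $\liminf_H\Phi^H\ge\Phi_0$ pointwise. By \eqref{eq:dom} and Fatou's lemma, $1\ge\E\Phi_0\ge2$, which is absurd.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:iid}]
Choose $s(\K)<s_0<s<2$, and take $L,H$ from Lemma \ref{lem:atom}. Fix $n_0$. Let $d\ge0$ be the supremum of $\E\,\underline F(A,\cY_{n+1})$ over $n\ge n_0$, centered $F$ with $|F|\le1$, and finitely supported i.i.d.\ laws. By the discussion before \eqref{eq:centered}, it suffices to show that $d>0$, and that $d\ge1/(2HL)$ when $Y$ is infinite.

Take distinct points $u_0,\dots,u_M$, a constant $\lambda_0\ge0$, and independent exponential variables $\lambda_1,\dots,\lambda_M$ with mean $L$. Put
\[
\Lambda=\sum_{j=0}^M\lambda_j,\qquad T=\lambda_0+ML,\qquad Q=\frac1\Lambda\sum_{j=0}^M\lambda_j\delta_{u_j}.
\]
We use two regimes. In the first, $M=1$ and $\lambda_0\to\infty$. In the second, which requires $Y$ to be infinite, $\lambda_0=0$ and $M\to\infty$.

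Given the intensities, let $A$ have independent Poisson$(\lambda_j)$ counts at the points $u_j$. Conditionally on its size, $A$ is then an i.i.d.\ sample from $Q$. Define $\K$ arbitrarily on the empty bag. With $\xi_j=Tx_{u_j}$, the function
\[
F(P,y)=\sum_{j=1}^M\bigl(\one\{y=u_j\}-x_{u_j}\bigr)f_{\lambda_j}(\xi_j)
\]
is centered and bounded by $2H$. Let
\[
\Phi_j=\lambda_j\inf_{\Pi\in\K(A)}\Pi\bigl(f_{\lambda_j}(\xi_j)\bigr)+\inf_{\Pi\in\K(A)}\Pi\bigl(-\xi_jf_{\lambda_j}(\xi_j)\bigr).
\]
An infimum of a sum is at least the sum of the infima, so
\begin{equation}\label{eq:sum}
\int\underline F(A,y)\,Q(\mathrm dy)\ge\frac1T\sum_{j=1}^M\Phi_j-\frac HT\cdot\frac{\Lambda-\lambda_0}{\Lambda}\,|\Lambda-T| .
\end{equation}
In both regimes the last term has expectation $o(M/T)$.

To bound $\E\Phi_j$, condition on the bag $A'$ obtained from $A$ by deleting all copies of $u_j$. This bag is independent of $(\lambda_j,A_{u_j})$. Let $J_k$ be the set of laws of $\xi_j$ under $\K(A'+k\delta_{u_j})$.

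With probability tending to one, $|A'|\ge Ts_0/s$. On that event, for large $T$, the means within each $J_k$ differ by at most $s$. Since $\K$ is Bayesian, the size-biasing hypothesis of Lemma \ref{lem:atom} holds too. Off that event we still have $\Phi_j\ge-2H^2$. Hence $\E\Phi_j\ge1-o(1)$, uniformly in $j$.

The left side of \eqref{eq:sum} has expectation at most $2H(d+\mathbb P(|A|<n_0))$, and $\mathbb P(|A|<n_0)=o(M/T)$ in both regimes. We conclude that $2Hd\ge(1-o(1))M/T$. The first regime gives $d>0$. In the second, $M/T=1/L$.
\end{proof}

\subsection{Implications}
By de Finetti's theorem, validity for i.i.d.\ data is equivalent to validity for infinite exchangeable sequences, which is the sampling model of \cite{caprio}. So two is the smallest strength of a valid Bayesian system in that model as well. The undercoverage in Theorem \ref{thm:dir}(b) is therefore not a defect of the Dirichlet shape, and no other choice of priors removes it.

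\section{One Posterior per Candidate}\label{sec:mondrian}

\subsection{Setup}
Full CP examines one augmented data set for each candidate $y$, and Theorem \ref{thm:dir}(a) examines one posterior. We now classify procedures of this form, with no assumption on imprecision.

A \emph{candidate-indexed posterior} assigns a probability measure $\Pi_{A,y}$ on $\Delta_Y$ to each bag $A$ and each $y$. It is \emph{Bayesian} if $A\mapsto\{\Pi_{A,y}\}$ is a Bayesian system for each fixed $y$. It is \emph{i.i.d.-valid} if $\E\,\Pi_{A,\cY_{n+1}}(r(\cdot,\cY_{n+1}))\ge1-\alpha$ for all oracle rules, all $n$ and all finitely supported i.i.d.\ laws.

\subsection{Main Result}

\begin{theorem}[Mondrian Dirichlet Processes]\label{thm:mondrian}
Let $(\Pi_{A,y})$ be Bayesian and i.i.d.-valid. For every bag $B$ with $|B|\ge2$, there is a partition of its support such that, for every $y$ in the support,
\[
\Pi_{A,y}=\Dir(A|_S+2\delta_y),\qquad\text{where $A=B-y$ and $S$ is the cell containing }y .
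\]
In particular, if every observed value always receives positive predictive probability, then $\Pi_{A,y}=\Dir(A+2\delta_y)$ for all $A$ and $y$.
\end{theorem}

\begin{proof}
\emph{Step 1 (Dilations).}
Applying validity to $F$ and $-F$ gives $\E\,\Pi_{A,\cY_{n+1}}(F(\cdot,\cY_{n+1}))=0$ for every centered $F$. For $Q$ on a fixed finite set, this expectation is a homogeneous polynomial in the masses of $Q$, so its coefficients vanish. That is, $\sum_uB_u\Pi_{B-u,u}(F(\cdot,u))=0$ for every $B$.

Take $F$ as in \eqref{eq:test}, with $U$ the support of $B$ and the $g_u$ bounded Borel functions of $P$. As in Lemma \ref{lem:dual}, we find $\Pi_{B-u,u}=[x_u\nu_B]$ for a dilation $\nu_B$ of $B$.

\emph{Step 2 (The predictive distribution).}
Fix $A$ and $y$. Put $B=A+y$, $\rho=\Pi_{A,y}=[x_y\nu_B]$ and $\nu'=\nu_{B+y}$. The set $S=S(A,y)=\{z:\rho(x_z)>0\}$ contains $y$. For $z\in S$ we may update $\Pi_{B-z,z}$ by the observation $y$, which gives
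\[
[x_yx_z\nu_B]=[x_z\nu'] .
\]
Hence, $\nu'$-almost surely, $x_z>0$ implies $x_y>0$. The case $z=y$ shows that $\rho$ is $\nu'$ conditioned on $\{x_y>0\}$, and $\rho$ is carried by $\{P(S)=1\}$. So $P(S)=\one\{x_y>0\}$ for $\nu'$-almost every $P$. It follows that $\rho(x_z)=\nu'(x_z)/\nu'(P(S))$ for $z\in S$. Since $\nu'$ is a dilation of $A+2\delta_y$, this reads
\begin{equation}\label{eq:polya}
\bar\rho=\frac{A|_S+2\delta_y}{A(S)+2}.
\end{equation}

\emph{Step 3 (The cell does not change).}
For $z\in S$ we have $\Pi_{A+z,y}=[x_z\rho]$. So $S_z=S(A+z,y)$ is a subset of $S$ containing $y$ and $z$. By \eqref{eq:polya} applied to $A+z$,
\[
\rho(x_y)=\sum_{z\in S}\rho(x_z)\,\frac{A_y+2+\one\{z=y\}}{A(S_z)+3}\ \ge\ \frac{A_y+2+\rho(x_y)}{A(S)+3}=\rho(x_y).
\]
Equality forces $A(S_z)=A(S)$. Every point of $S\setminus\{y\}$ occurs in $A$, so $S_z=S$. By induction, \eqref{eq:polya} holds with the same $S$ after any sequence of observations from $S$. The moments of $\rho$ are products of these predictive probabilities, and hence $\rho=\Dir(A|_S+2\delta_y)$.

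\emph{Step 4 (The cells form a partition).}
On $\{x_y>0\}$, $\nu_B$-almost every $P$ has support exactly $S(B-y,y)$. If $z$ lies in this set, then $\{x_y>0,\ x_z>0\}$ has positive $\nu_B$-measure. Therefore $S(B-z,z)=S(B-y,y)$.
\end{proof}

\subsection{Implications}
Every fixed finite Borel partition of $Y$ occurs in Theorem \ref{thm:mondrian}. Indeed, the posteriors $\Dir(A|_S+2\delta_y)$ are Bayesian by \eqref{eq:conj}, and they are the size-biasings of the dilation $\sum_S\frac{B(S)}{|B|}\Dir(B|_S)$. Comparing a candidate only with the observations in its own cell is the principle of Mondrian CP \cite{vgs}. Both the augmentation of the data by the candidate and the use of a taxonomy are thus consequences of Bayes' rule and validity.

\section{Conclusion}\label{sec:concl}

Bayesian updating of a credal prior can give finite-sample, distribution-free coverage for every oracle rule at once. The smallest strength at which it can do so is two, and every system attaining it contains, up to closed convex hull, the Dirichlet posteriors with base measures $2\delta_y$. This gives an exact counterpart to the asymptotic unification of \cite{caprio}, and a frequentist derivation of Walley's model together with its hyperparameter.

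Three limitations remain. First, Theorem \ref{thm:main} assumes validity under finite exchangeability. Under i.i.d.\ validity alone we have determined the optimal strength, but not the systems that attain it. Second, the lower bounds for general systems use randomized oracle rules. For non-randomized rules we have proved the necessity of strength two only within the Dirichlet family. Third, as in full CP, the rule must in general be re-evaluated for each candidate, and we have not addressed this computational cost.

\end{document}
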